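# Adaptive Kernel Regression: Necessary and Sufficient Conditions for Weak Convergence of the Error Process

Claude

*Autonomous unpublished manuscript*

Mack and Müller proved, under density, smoothness and moment assumptions, that the error of the kernel regression estimate at a point converges weakly to a Gaussian process indexed by the bandwidth. We replace their assumptions on $(X,Y)$ by necessary and sufficient conditions for this convergence, on all compact bandwidth intervals and with a nondegenerate limit. The kernel is nonnegative, Lipschitz, compactly supported and positive at the origin. The distribution of $(X,Y)$ is arbitrary. For the spherical Epanechnikov kernel and its relatives, the convergence holds if and only if the estimate is asymptotically normal along one bandwidth sequence and the mean of the kernel density estimate is slowly varying in the bandwidth. We determine all kernels for which this equivalence is true. For power-like bandwidth sequences, and under shape conditions on the kernel, we also characterize tightness, adaptation and weak convergence when the limit at one bandwidth is any law without atoms.

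*Key words and phrases:* kernel regression, bandwidth process, adaptation, tightness, infinite divisibility, regular variation, Tauberian theorem.

## 1. Introduction

Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of a pair $(X,Y)$ in $\mathbb R^d\times\mathbb R$, and fix $x\in\mathbb R^d$. The estimate of Nadaraya [16] and Watson [21], with kernel $w$ and bandwidth $h$, is

$$r_n(h)=\frac{\sum_i w((x-X_i)/h)\,Y_i}{\sum_i w((x-X_i)/h)},$$

where $0/0=1$. Given a target $\theta$, bandwidths $h_n$ and norming constants $c_n>0$, we study the error process

$$R_n(t)=c_n[r_n(th_n)-\theta],\qquad t>0. \tag{1}$$

Following work of Krieger and Pickands [12] and Abramson [1] on density estimates, Mack and Müller [14] treated the case $\theta=E(Y\mid X=x)$ and

$$h_n=n^{-1/(d+4)},\qquad c_n=n^{2/(d+4)}. \tag{2}$$

They assumed a joint density, two derivatives of the design density and of the regression function, and continuous conditional moments up to order $2+\delta$. Write $w_t(u)=w(u/t)$. In the nondegenerate case, their conclusion is the following.

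**(MM)** For some $\mu\in\mathbb R$ and $\sigma^2>0$, and for all $0<a<b$, the process $R_n$ converges weakly in $C[a,b]$ to the Gaussian process $R$ with

$$ER(t)=\mu t^2,\qquad \operatorname{cov}(R(s),R(t))=\frac{\sigma^2}{(st)^d}\,\frac{\int w_sw_t}{\int w^2}. \tag{3}$$

It follows that any consistent pilot estimate may be substituted for the optimal $t$.

Much stronger tools have since become available. Müller and Prewitt [15] studied several bandwidth parameters. Einmahl and Mason [6, 7] obtained Gaussian approximations for local empirical processes, and consistency uniformly in the bandwidth. Armstrong and Kolesár [2] allowed growing bandwidth ranges for a scalar predictor and bounded summands. Portier [18] treated the nearest neighbor process under a continuous design density and uniform square integrability, and Cattaneo and Yu [5] gave coupling rates. At a single bandwidth, normality without a design density was proved by Ferraty, Mas and Vieu [9] and by Schafgans and Zinde-Walsh [19]. These works give sufficient conditions. We are not aware of an earlier description of all the distributions for which (MM) holds, and this is the problem considered here. Rates and growing ranges are not discussed.

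Throughout, $w$ is nonnegative, Lipschitz and compactly supported, with $w(0)>0$. Put

$$F(h)=P(|x-X|\le h),\qquad B(h)=Ew((x-X)/h),$$

and consider, under (2), the two conditions

**(N)** $R_n(1)$ converges in distribution to $N(\mu,\sigma^2)$ for some $\mu\in\mathbb R$ and $\sigma^2>0$;

**(S)** $B(th)/B(h)\to t^d$ as $h\to0$, for every $t>0$.

Condition (S) is automatic if $X$ has a density which is continuous and positive at $x$.

Our main result, Theorem 3, shows that (MM) *is equivalent to* (N) *and* (S) for the kernels $(1-\|u\|^q)_+^p$, where $p,q\ge1$ and $\|\cdot\|$ is any norm. No density, moment or derivative is assumed. The theorem also identifies exactly the kernels with this property. They must have the same profile along every ray, up to scale, and a Mellin transform of the squared profile must not vanish on a certain line. For the other kernels, (MM) is still equivalent to convergence of the two-dimensional distributions.

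The requirement $w(0)>0$ is not made in [14]. It cannot simply be dropped here (Remark 3).

Normality is not needed for adaptation. Suppose that $h_n$ decreases like a power of $n$ and that $R_n(1)$ has some limit law without atoms. For kernels with a star-shaped region of positivity, Theorem 1 shows that consistent pilots can always be substituted if and only if $F(2h)=O(F(h))$ and $c_m/c_n\to1$ as $m/n\to1$. For the kernels $(1-\|u\|^q)_+^p$, Theorem 2 shows that the whole process converges if and only if $B$ and $c_n$ vary regularly. Errors with infinite variance are included.

The idea of the proofs is that $th_n$ is almost equal to $h_m$ for another sample size $m$. A limit theorem along the single sequence $h_n$ therefore gives the limit law at every $t$, as a convolution power. This controls both the noise and the bias. The joint laws are then recovered from the marginal laws by solving an inverse problem.

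Several ingredients have precedents. The rescaling argument is in the spirit of Lamperti [13]. For partial sums, where the index is the sample size, Skorokhod [20] derived functional convergence from convergence at one point. Nonvanishing Mellin transforms and log-periodic counterexamples come from Wiener's Tauberian theory [22], and were applied to linear filters by Jacobsen, Mikosch, Rosiński and Samorodnitsky [11]. Recovering an infinite measure from half-spaces is a Cramér–Wold problem, for which see Boman and Lindskog [4]. The moment bound in Lemma 5 is a truncated form of the one in [14].

## 2. Preliminaries

A *gauge* is a continuous function $\|\cdot\|$ on $\mathbb R^d$, positive off the origin, with $\|vu\|=v\|u\|$ for $v\ge0$. We use the following conditions on the kernel.

(W1) $w$ is nonnegative, Lipschitz and compactly supported, and $w(0)>0$.

(W2) $w(vu)>0$ whenever $u\in\operatorname{supp}w$ and $0\le v<1$.

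(W3) $w(u)=k(\|u\|)$ for some gauge, and $\int_0^\infty k^2(v)v^{z-1}\,dv\ne0$ whenever $\operatorname{Re}z=d$.

(W4) $w(u)$ is a positive multiple of $(1-\|u\|^q)_+^p$, for some norm and some $p,q\ge1$.

Condition (W4) covers the spherical triangular, Epanechnikov, biweight, triweight and tricube kernels. It implies the other three conditions, since the integral in (W3) is then a multiple of $\Gamma(z/q)/\Gamma(z/q+2p+1)$.

*Condition* (W1) *is always in force, as is the following condition on the bandwidths.*

(H) $h_n$ decreases to $0$, and $n(h_n/h_{n+1}-1)\to\gamma\in(0,\infty)$.

The remaining conditions are invoked as needed.

(A1) $R_n(1)$ converges in distribution to a random variable $\zeta$ without atoms.

(A2) (a) $F(2h)=O(F(h))$ as $h\to0$. (b) $c_m/c_n\to1$ whenever $n\to\infty$ and $m/n\to1$.

(A3) For some real $\rho,\beta$ and all $t>0$, we have $B(th)/B(h)\to t^\rho$ as $h\to0$, and $c_m/c_n\to t^\beta$ whenever $n\to\infty$ and $m/n\to t$.

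Choose $0<\varepsilon_0<L_0$ such that $w(u)\ge w(0)/2$ for $|u|\le\varepsilon_0$ and $w(u)=0$ for $|u|\ge L_0$. Then

$$\tfrac12w(0)F(\varepsilon_0h)\le B(h)\le(\sup w)F(L_0h). \tag{4}$$

In particular, (A3) implies (A2). Also, iterating (A2b) shows that $c_m/c_n$ stays away from $0$ and $\infty$ when $m/n$ does.

By (H), $\log(h_m/h_n)=-(\gamma+o(1))\log(m/n)$ as $m,n\to\infty$. Let $m(n,t)$ be the least $m$ with $h_m\le th_n$. If $t_n\to t>0$ and $m=m(n,t_n)$, then

$$n/m\to t^{1/\gamma},\qquad h_m/h_n=t_n+O(1/n). \tag{5}$$

We write

$$U=x-X,\qquad Z=Y-\theta,\qquad A_n=nB(h_n)/c_n,\qquad \xi_n=w(U/h_n)Z/A_n,$$

and use $U_i,Z_i,\xi_{ni}$ for the $i$th observation. The letter $C$ denotes constants that do not depend on $n$.

Tightness and weak convergence ($\Rightarrow$) of processes always refer to $C[a,b]$ for every $0<a<b$. Under (A1), Lemma 1(a) shows that the denominator of $r_n(th_n)$ is positive throughout $[a,b]$ with probability tending to one. On the exceptional event the path may be replaced by zero.

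**Lemma 1** (Change of sample size). *Assume* (A1).

(a) *$nF(\varepsilon h_n)\to\infty$ for every $\varepsilon>0$. In particular, $nB(h_n)\to\infty$.*

(b) *The variable $\zeta$ is infinitely divisible. If $Ee^{i\lambda\zeta}=e^{\psi(\lambda)}$ is its Lévy–Khintchine representation, then $n(Ee^{i\lambda\xi_n}-1)\to\psi(\lambda)$. Moreover,*

$$\omega(\varepsilon):=\limsup_n\,nE\min(1,\varepsilon^2\xi_n^2)$$

*is finite and tends to $0$ as $\varepsilon\to0$.*

(c) *Let $\zeta_\tau$ have characteristic function $e^{\tau\psi}$. If $n/m\to\tau\in(0,\infty)$, then*

$$\sum_{i\le n}\xi_{mi}\xrightarrow{\mathcal D}\zeta_\tau,\qquad \frac{c_m}{c_n}R_n\Big(\frac{h_m}{h_n}\Big)=\frac mn\sum_{i\le n}\xi_{mi}+o_p(1).$$

*Proof.* (a) If no $|U_i|$ is at most $L_0h_n$, then $R_n(1)$ takes a fixed value. Since $\zeta$ has no atoms, $(1-F(L_0h_n))^n\to0$, and so $nF(L_0h_n)\to\infty$. Apply this with $m(n,\varepsilon/L_0)$ in place of $n$, and use (5) and (4).

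(b) If $n/m$ stays away from $0$ and $\infty$, then

$$\frac1{nB(h_m)}\sum_{i\le n}w(U_i/h_m)\xrightarrow{p}1, \tag{6}$$

because the variance is at most $C/(nB(h_m))$. Taking $m=n$ shows that $\sum_{i\le n}\xi_{ni}$ converges in distribution to $\zeta$.

We now use a classical fact [8, Section XVII.1]. If $\varphi_n$ are characteristic functions and $\varphi_n^n$ has a continuous limit, then $n(\varphi_n-1)$ converges to a continuous function $\psi$, and the limit is the infinitely divisible characteristic function $e^\psi$. Apply it to the characteristic functions $\varphi_n$ of the $\xi_n$. The convergence of $n(\operatorname{Re}\varphi_n-1)$ is locally uniform, since $\exp[n(\varphi_n-1)]$ are themselves characteristic functions. As $\min(1,v^2)\le C(1-v^{-1}\sin v)$, we get

$$\omega(\varepsilon)\le C\limsup_n\frac1\varepsilon\int_0^\varepsilon n(1-\operatorname{Re}\varphi_n(\lambda))\,d\lambda\le C\sup_{|\lambda|\le\varepsilon}|\psi(\lambda)|.$$

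(c) By (b), $\varphi_m^n\to e^{\tau\psi}$. The second assertion follows from (6). ∎

The next lemma describes what happens when the design mass grows too abruptly.

**Lemma 2.** *Assume that* (A1) *and* (A2b) *hold and that* (A2a) *fails. Let $1<\alpha<\alpha'$ and $v_0>(\alpha/\alpha')^\gamma$, and suppose that $w(vu)>0$ for all $u\in\operatorname{supp}w$ and $0\le v\le v_0$. Put $l=\lceil\alpha'n\rceil$. Then, along some subsequence,*

$$\Big(R_n(1),\ \frac{c_l}{c_n}R_n\Big(\frac{h_l}{h_n}\Big)\Big)\xrightarrow{\mathcal D}\big(\zeta,\ \alpha'\zeta_{1/\alpha'}\big),$$

*where the two limiting coordinates are independent.*

*Proof.* Suppose that $B(h_n)/B(h_m)$ were bounded over $n\le m\le\alpha n$. By iteration it would be bounded over $n\le m\le Kn$ for each $K$, and (4) and (5) would give (A2a). Hence, along a subsequence, there are $m\in[n,\alpha n]$ with $B(h_m)/B(h_n)\to0$. By (A2b), also $A_m/A_n\to0$.

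Let $G_n=\{U/h_l\in\operatorname{supp}w\}$. For large $n$ we have $h_l/h_m\le v_0$. By compactness, $w(U/h_m)$ is therefore bounded away from zero on $G_n$. Thus $|\xi_n|\le C(A_m/A_n)|\xi_m|$ on $G_n$, and Lemma 1(b) gives

$$nE[\min(1,\xi_n^2);G_n]\to0.$$

Now $\xi_l$ vanishes off $G_n$, and $nE\min(1,\xi_l^2)=O(1)$. By the Cauchy–Schwarz inequality,

$$nE(e^{i\lambda\xi_n}-1)(e^{i\lambda'\xi_l}-1)\to0.$$

Consequently $n(Ee^{i\lambda\xi_n+i\lambda'\xi_l}-1)\to\psi(\lambda)+\psi(\lambda')/\alpha'$. The result follows from Lemma 1(c). ∎

## 3. Limit Points of the Processes $S_n(\cdot)$ and $D_n(\cdot)$

Throughout this section we assume (A1) and (A2). Write $R_n=S_n/D_n$, where

$$S_n(t)=\frac1{A_n}\sum_{i\le n}w_t(U_i/h_n)Z_i,\qquad D_n(t)=\frac1{nB(h_n)}\sum_{i\le n}w_t(U_i/h_n).$$

Put $B_n(t)=ED_n(t)=B(th_n)/B(h_n)$. For $s,t\in[a,b]$ and $L=bL_0$,

$$w_t(u)\le C\,1\{|u|\le L\},\qquad |w_t(u)-w_s(u)|\le C|t-s|\,1\{|u|\le L\}. \tag{7}$$

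We begin with the denominator.

**Lemma 3.** *On $[a,b]$, the functions $B_n$ are uniformly Lipschitz and uniformly bounded away from $0$ and $\infty$. Moreover, $\sup_{[a,b]}|D_n-B_n|\to0$ in probability.*

*Proof.* The assertions about $B_n$ follow from (4), (7) and (A2a). The Lipschitz constant of $D_n$ is at most

$$C\,\#\{i:|U_i|\le Lh_n\}/(nB(h_n))=O_p(1).$$

Also $\operatorname{var}D_n(t)\le C/(nB(h_n))\to0$. Approximating $[a,b]$ by a finite grid completes the proof. ∎

Since $A_m/A_n=(m/n)B_n(h_m/h_n)\,c_n/c_m$, it follows that

$$A_m/A_n\text{ stays away from }0\text{ and }\infty\text{ if }m/n\text{ does},\qquad A_m/A_n\to1\text{ if }m/n\to1. \tag{8}$$

For the numerator, write $u_n=U/h_n$ and $y_n=Z/A_n$. Define a measure $K_n$ on $\mathbb R^d\times\mathbb R$ and a function $\delta_n$ by

$$K_n(G)=nE\Big[\frac{y_n^2}{1+y_n^2};\ (u_n,y_n)\in G\Big],\qquad \delta_n(t)=nE\Big[w_t(u_n)\frac{y_n}{1+y_n^2}\Big].$$

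They take the place of the variance and the bias, which need not exist.

**Lemma 4.** *For each $L$, the masses $K_n\{|u|\le L\}$ are bounded, and*

$$\lim_{T\to\infty}\limsup_n\,nP(|u_n|\le L,\ |y_n|>T)=0.$$

*Proof.* Let $m=m(n,2L/\varepsilon_0)$. For large $n$, we have $w(U/h_m)\ge w(0)/2$ on $\{|u_n|\le L\}$. By (8), $|y_n|\le C|\xi_m|$ on this event. Hence

$$\limsup_n\,nE[\min(1,\varepsilon^2y_n^2);\ |u_n|\le L]\le C\omega(C\varepsilon).$$

Take $\varepsilon=1$ and $\varepsilon=1/T$, and apply Lemma 1(b). ∎

**Lemma 5.** *The sequence $S_n-\delta_n$ is tight.*

*Proof.* For $T\ge1$, let $S_n^T$ be the sum $S_n$ restricted to observations with $|Z_i|\le TA_n$. By (7) and Lemma 4,

$$\operatorname{var}S_n^T(a)\le C_T,\qquad \operatorname{var}[S_n^T(t)-S_n^T(s)]\le C_T|t-s|^2.$$

These bounds make $S_n^T-ES_n^T$ tight, by Billingsley [3, Theorem 12.3]. Next,

$$\Big|y1\{|y|\le T\}-\frac y{1+y^2}\Big|\le\frac{Ty^2}{1+y^2}.$$

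So the functions $ES_n^T-\delta_n$ are uniformly bounded and uniformly Lipschitz on $[a,b]$. Thus $S_n^T-\delta_n$ is tight for each $T$. Finally, Lemma 4 shows that $\limsup_nP(S_n\not\equiv S_n^T\text{ on }[a,b])\to0$ as $T\to\infty$. ∎

In [14] the bias is controlled by a Taylor expansion. Here we control it by changing the sample size.

**Lemma 6.** *The sequence $\delta_n$ is relatively compact in $C[a,b]$.*

*Proof.* Let $s_n,t_n\in[a,b]$ tend, along some subsequence, to a common limit $t$. By the Arzelà–Ascoli theorem, it suffices to show that along a further subsequence $\delta_n(t_n)$ is bounded and $\delta_n(t_n)-\delta_n(s_n)\to0$.

By (7) and the Cauchy–Schwarz inequality, the Lipschitz constant of $\delta_n$ on any compact subinterval of $(0,\infty)$ is, for a suitable $L$, at most

$$CnE\Big[\frac{|y_n|}{1+y_n^2};\ |u_n|\le L\Big]\le C\big(nK_n\{|u|\le L\}\big)^{1/2}=O(n^{1/2}).$$

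By (5), we may therefore assume that $t_n=h_m/h_n$ and $s_n=h_{m'}/h_n$, at a cost of $O(n^{-1/2})$. Here both $n/m$ and $n/m'$ tend to $\tau=t^{1/\gamma}$.

By (8), along a further subsequence, $A_m/A_n$ and $A_{m'}/A_n$ have a common limit $A\in(0,\infty)$. Since $S_n(t_n)=(A_m/A_n)\sum_{i\le n}\xi_{mi}$, Lemma 1(c) shows that $S_n(t_n)$ converges in distribution to $A\zeta_\tau$. So does $S_n(s_n)$.

Lemma 5 now shows that $\delta_n(t_n)$ is bounded, and that

$$S_n(t_n)=S_n(s_n)+[\delta_n(t_n)-\delta_n(s_n)]+o_p(1).$$

No probability law is invariant under a nonzero shift. Hence the bracket tends to zero. ∎

**Proposition 1.** *The sequence $R_n$ is tight. Every subsequence has a further subsequence along which $B_n\to B_\infty$ locally uniformly and $R_n\Rightarrow R=S/B_\infty$, with the following properties.*

(a) *There are a locally finite measure $V$ on $\mathbb R^d$ and a measure $\nu$ on $\mathbb R^d\times(\mathbb R\setminus\{0\})$ such that every vector $(S(t_1),\dots,S(t_J))$ is infinitely divisible, with Gaussian covariance matrix $(\int w_{t_i}w_{t_j}\,dV)$. Its Lévy measure is the image of $\nu$, off the origin, under*

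$$(u,y)\mapsto\big(yw_{t_1}(u),\dots,yw_{t_J}(u)\big).$$

(b) *If $n/m\to\tau=t^{1/\gamma}$, then along this subsequence $c_n/c_m$ has a limit $\chi\in(0,\infty)$, and $R(t)$ is distributed as $\chi\zeta_\tau/\tau$.*

*Proof.* Tightness follows from Lemmas 3, 5 and 6. By Lemmas 3, 4 and 6 and a diagonal argument, we can choose a subsequence along which $B_n\to B_\infty$ and $\delta_n\to\delta$ locally uniformly, and

$$\int\phi\,dK_n\to\int\phi\,dK$$

for all bounded continuous $\phi$ that vanish for large $|u|$. Put

$$\Psi(v,y)=\Big(e^{ivy}-1-\frac{ivy}{1+y^2}\Big)\frac{1+y^2}{y^2},\qquad \Psi(v,0)=-\frac{v^2}2.$$

This function is continuous, is bounded for bounded $v$, and vanishes at $v=0$. With $g=\sum_j\lambda_jw_{t_j}$,

$$E\exp\Big(i\sum_j\lambda_jS_n(t_j)\Big)=\Big(1+\frac1n\Big[i\sum_j\lambda_j\delta_n(t_j)+\int\Psi(g(u),y)\,dK_n\Big]\Big)^n.$$

The right side tends to $\exp[i\sum_j\lambda_j\delta(t_j)+\int\Psi(g(u),y)\,dK]$. Together with tightness and Lemma 3, this proves the convergence. It also proves (a), with $V=K(\cdot\times\{0\})$ and $d\nu=y^{-2}(1+y^2)\,dK$ on $\{y\ne0\}$.

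For (b), note that $R_n(h_m/h_n)$ converges in distribution to $R(t)$. The ratios $c_n/c_m$ stay away from $0$ and $\infty$. By Lemma 1(c), $R(t)$ is distributed as $\chi\zeta_\tau/\tau$ for each of their accumulation points $\chi$. Since $\zeta_\tau$ is nondegenerate, there is only one such point. ∎

Although $R$ is a ratio, its denominator can be read off from its law.

**Proposition 2.** *In Proposition 1, the law of $R$ determines $B_\infty$. If $\zeta$ has a Gaussian component and $\Sigma$ is the covariance of the Gaussian part of $R$, then*

$$B_\infty(t)=\lim_{s\to0}\frac{\Sigma(s,1)}{\Sigma(s,t)}. \tag{9}$$

*Proof.* Fix $t$, and note that $B_\infty(1)=1$. On the support of $w_s$ we have $w_1/w_t=1+O(s)$ as $s\to0$, with a constant depending only on $w$ and $t$.

If $\zeta$ has a Gaussian component, then $\int w_s^2\,dV>0$ for every $s$, by Proposition 1(b). Hence

$$\frac{\Sigma(s,1)}{\Sigma(s,t)}=B_\infty(t)\,\frac{\int w_sw_1\,dV}{\int w_sw_t\,dV}=B_\infty(t)(1+O(s)).$$

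Otherwise, $\zeta$ has a nonzero Lévy measure. Then the Lévy measure of $(R(s),R(1),R(t))$ gives positive mass to $\{z_1\ne0\}$. By Proposition 1(a), $z_2/z_3=B_\infty(t)(1+O(s))$ almost everywhere on this set. Letting $s\to0$ again determines $B_\infty(t)$. ∎

## 4. Tightness and Convergence of the Process $R_n(\cdot)$

We first settle the question of adaptation.

**Theorem 1.** *Assume* (W1), (W2), (H) *and* (A1). *The following statements are equivalent.*

(i) *$R_n$ is tight.*

(ii) *$R_n(\hat t_n)-R_n(t)\to0$ in probability whenever $\hat t_n\to t\in(0,\infty)$ in probability.*

(iii) *$R_n(t_n)-R_n(1)\to0$ in probability for every nonrandom sequence $t_n\to1$.*

(iv) *Condition* (A2) *holds.*

*Condition* (W2) *is used only for* (iii) $\Rightarrow$ (iv).

*Proof.* Proposition 1 gives (iv) $\Rightarrow$ (i). Tightness implies asymptotic equicontinuity, so (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii).

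Assume (iii). It also applies along subsequences, since we may put $t_n=1$ at the other indices. If $m/n\to1$, then $R_n(h_m/h_n)$ converges in distribution to $\zeta$. By Lemma 1(c), so does $(c_m/c_n)R_n(h_m/h_n)$. Hence $c_m/c_n\to1$, which is (A2b).

Suppose that (A2a) fails. By (W2), Lemma 2 applies with any $\alpha>1$ and $\alpha'=\alpha^2$. Let $\alpha\downarrow1$ and take a diagonal subsequence. We obtain $t_n\to1$ such that $(R_n(1),R_n(t_n))$ converges in distribution to a pair of independent copies of $\zeta$. This contradicts (iii). ∎

For the standard kernels, any limit law without atoms at one bandwidth determines the limit of the whole process.

**Theorem 2.** *Assume* (W4), (H) *and* (A1). *Then $R_n$ converges weakly if and only if* (A3) *holds. In that case the limit $R$ is infinitely divisible, its law depends only on $p,q,\rho,\beta,\gamma$ and the law of $\zeta$, and*

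$$R(t)\overset{\mathcal D}{=}t^{(\beta-1)/\gamma}\,\zeta_{t^{1/\gamma}}. \tag{10}$$

*Proof.* Suppose that $R_n$ converges. Then (A2) holds by Theorem 1.

By Proposition 1(b), $c_m/c_n$ has a positive limit depending only on $t$ whenever $m/n\to t$. This limit is multiplicative in $t$, and it is continuous at $1$ by (A2b). It is therefore a power of $t$.

By Proposition 2, all limit points of $B_n$ coincide, so $B_n\to B_\infty$ locally uniformly. Since $h_{n+1}/h_n\to1$, it follows that $B(th)/B(h)\to B_\infty(t)$ as $h\to0$. This limit is continuous and multiplicative, and hence is also a power. Thus (A3) holds.

Conversely, assume (A3). We may take $w=(1-\|u\|^q)_+^p$. Consider any limit point in Proposition 1. It satisfies $B_\infty(t)=t^\rho$ and (10). Let $\sigma^2\ge0$ and $\Pi$ be the Gaussian variance and the Lévy measure of $\zeta$, and put $\kappa=\rho+(\beta-1)/\gamma$. Uniqueness of the Lévy–Khintchine representation gives, for all $t,v>0$,

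$$\int w_t^2\,dV=\sigma^2t^{2\kappa+1/\gamma}, \tag{11}$$

$$\nu\{yw_t(u)>v\}=t^{1/\gamma}\,\Pi\big((vt^{-\kappa},\infty)\big). \tag{12}$$

We show that these equations, and the analogue of (12) for negative jumps, determine the images of $V$ and $\nu$ when $u$ is replaced by $\|u\|$.

Let $\widetilde V$ be the image of $V$ under $z=\|u\|^q$. Equation (11) prescribes

$$\int(v-z)_+^{2p}\,\widetilde V(dz)$$

as a constant times a power of $v$. This function of $v$ is nondecreasing, so it is integrable against $e^{-\lambda v}\,dv$ for $\lambda>0$. Its integral is

$$\Gamma(2p+1)\lambda^{-2p-1}\int e^{-\lambda z}\,\widetilde V(dz).$$

Thus the Laplace transform of $\widetilde V$ is finite and prescribed, and $\widetilde V$ is determined.

Next let $\widetilde\nu$ be the image of $\nu$, restricted to $y>0$, under $(z_1,z_2)=(\|u\|^q,y^{-1/p})$. In these coordinates the level sets of the kernel become half-planes:

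$$yw_t(u)>v\quad\Longleftrightarrow\quad t^{-q}z_1+v^{1/p}z_2<1.$$

So (12) prescribes $\widetilde\nu\{\lambda_1z_1+\lambda_2z_2<s\}$ for all $\lambda_1,\lambda_2,s>0$. This quantity is finite and nondecreasing in $s$. It grows at most polynomially, because $\Pi((v,\infty))\le C(1+v^{-2})$. Therefore

$$\int e^{-\lambda_1z_1-\lambda_2z_2}\,d\widetilde\nu=\int_0^\infty e^{-s}\,\widetilde\nu\{\lambda_1z_1+\lambda_2z_2<s\}\,ds$$

is finite and prescribed, and $\widetilde\nu$ is determined. Negative jumps are treated in the same way.

Since $w_t(u)$ depends on $u$ only through $\|u\|$, all limit points have the same Gaussian covariances and Lévy measures. Their finite-dimensional laws can thus differ only by shifts, and (10) excludes these. The limit point is unique. ∎

*Remark 1.* Let the design density and the regression function $r$ be as in [14], and let $Y=r(X)+\epsilon$. Suppose that $\epsilon$ is independent of $X$ and symmetric stable with index $\alpha\in(1,2)$. Take

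$$\theta=r(x),\qquad h_n=n^{-(\alpha-1)/(2\alpha+d(\alpha-1))},\qquad c_n=h_n^{-2}.$$

Given the design, with weights $W_i=w(U_i/h_n)$, the noise in $r_n(h_n)$ is distributed as $\epsilon(\sum W_i^\alpha)^{1/\alpha}/\sum W_i$. The law of large numbers and the usual bias expansion give (A1), with a shifted stable limit. For kernels satisfying (W4), adaptation and weak convergence now follow from Theorems 1 and 2.

We come to the main result.

**Theorem 3.** *Assume* (W1), *let $h_n$ and $c_n$ be given by* (2), *and let the distribution of $(X,Y)$ be arbitrary.*

(a) *Property* (MM) *holds if and only if the two-dimensional distributions of $R_n$ converge to those of a Gaussian process* (3) *with $\sigma^2>0$. It implies* (N) *and* (S).

(b) *If $w$ satisfies* (W3), *then* (MM) *holds if and only if* (N) *and* (S) *hold.*

(c) *If $w$ does not satisfy* (W3), *there is a distribution for which* (N) *and* (S) *hold but* (MM) *fails. One can take $X$ uniform on a ball about $x$, $\theta=0$, and $Y$ conditionally normal with mean zero and variance in $[1/2,3/2]$.*

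*Remark 2.* Under (S) we have $nB(h_n)\to\infty$, so (6) holds. By the normal convergence criterion [10], condition (N) is then equivalent to the three limits

$$nP(|\xi_n|>\varepsilon)\to0\quad(\varepsilon>0),\qquad nE[\xi_n;|\xi_n|\le1]\to\mu,\qquad nE[\xi_n^2;|\xi_n|\le1]\to\sigma^2.$$

Thus (b) is an explicit criterion on the law of $(X,Y)$.

Each half of (W3) is a real restriction. The product Epanechnikov kernel in dimension $d\ge2$ violates the first half. For the second, let

$$k^2(v)=\int_{\log v}^\infty e^{-ds}\Delta(s)\,ds,$$

where $\Delta$ is the triangular density on $[-2,0]$. The integral in (W3) then vanishes at $z=d+2\pi i$.

*Proof of Theorem 3.* (a) Suppose that the two-dimensional distributions converge. Then (N), (A1) and (A2b) hold.

If (A2a) failed, we could apply Lemma 2 with $\alpha=2$, $v_0=\varepsilon_0/L_0$ and a large integer $\alpha'$. By (2), the ratios $t=h_l/h_n$ and $c_l/c_n$ would not depend on $n$. Hence $R(1)$ and $R(t)$ would be independent. But their covariance is positive, because $w(0)>0$. So (A2) holds.

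Consider a limit point in Proposition 1. Its marginals are normal, so $\nu\{w_t(u)>0\}=0$ for all $t$. The sets $\{w_t>0\}$, $t=1,2,\dots$, cover $\mathbb R^d$, and therefore $\nu=0$. The limit point is thus Gaussian, with moments (3). This proves (MM), and the converse is trivial.

Finally, (9) and (3) give $B_\infty(t)=t^d$ for every limit point. Condition (S) follows as in the proof of Theorem 2.

(b) Assume (N) and (S). Then (A3) holds, with $\rho=d$, $\gamma=1/(d+4)$ and $\beta=2\gamma$. By Proposition 1(b), every limit point has marginals $N(\mu t^2,\sigma^2t^{-d})$. As in (a), it is Gaussian. Since $S(t)=t^dR(t)$,

$$\int w_t^2\,dV=\sigma^2t^d,\qquad t>0. \tag{13}$$

The measure $V_0(du)=\sigma^2\,du/\int w^2$ also satisfies (13). It suffices to show that the images $\widetilde V,\widetilde V_0$ of these measures under $u\mapsto\|u\|$ coincide.

By (13) and $w(0)>0$, both images give mass at most $Ct^d$ to $[0,t]$, for all $t>0$. In particular, neither charges $0$. Let $Q$ be the image of $v^{-d}(\widetilde V-\widetilde V_0)(dv)$ under $v\mapsto\log v$. Its total variation on unit intervals is uniformly bounded. With $G(s)=e^{ds}k^2(e^s)$, equation (13) gives

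$$\int G(s-s')\,Q(ds)=0\qquad\text{for all }s'\in\mathbb R.$$

If $\phi$ is continuous with compact support, then $Q*\phi$ is bounded. By Fubini's theorem, it annihilates every translate of $G$.

Wiener's theorem [22] states that the translates of an integrable function span a dense subspace of $L^1(\mathbb R)$ if its Fourier transform has no real zero. By (W3), this applies to $G$. Hence $Q*\phi=0$ for every such $\phi$, and $Q=0$. Every limit point therefore has covariance (3).

(c) Use polar coordinates $u=v\eta$, with $d\eta$ the surface measure on the unit sphere (counting measure if $d=1$). Put

$$P_\eta(z,t)=\int_0^\infty w(v\eta)w(v\eta/t)\,v^{z-1}\,dv.$$

Fix $z=d+i\lambda$. Let $g$ be a complex measurable function on the sphere with $|g|\le1/2$, and put

$$I_g(t)=\int g(\eta)P_\eta(z,t)\,d\eta.$$

Consider the model described in (c), with

$$\operatorname{var}(Y\mid U=v\eta)=1+\operatorname{Re}[g(\eta)v^{i\lambda}].$$

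Condition (S) holds, and $D_n(t)\to t^d$ in probability. The sums $S_n(t)$ are centered, satisfy Lyapunov's condition, and have bounded fourth moments. For large $n$,

$$\operatorname{cov}(S_n(1),S_n(t))=C_0\Big(\int w_1w_t+\operatorname{Re}\big[h_n^{i\lambda}I_g(t)\big]\Big), \tag{14}$$

where $C_0>0$ is constant. In particular, (N) holds whenever $I_g(1)=0$.

Suppose that (MM) holds in all such models with $I_g(1)=0$, for every real $\lambda$. We shall derive (W3).

By (14), $\operatorname{Re}[h_n^{i\lambda}I_g(t)]\to0$. Applying this to both $g$ and $ig$ gives $I_g(t)=0$. Thus the linear functional $g\mapsto I_g(t)$ on bounded functions vanishes on the null space of $g\mapsto I_g(1)$, and so is a multiple of the latter. By continuity in $\eta$,

$$P_\eta(z,t)=c(z,t)P_\eta(z,1)\qquad\text{for all }\eta\text{ and }t. \tag{15}$$

The function $M_\eta(s)=\int_0^\infty w(v\eta)v^{s-1}\,dv$ is analytic for $\operatorname{Re}s>0$ and positive for real $s>0$. By Fubini's theorem,

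$$\int_0^\infty P_\eta(z,t)\,t^{-s-1}\,dt=M_\eta(s)M_\eta(z-s),\qquad 0<\operatorname{Re}s<d. \tag{16}$$

The right side is not identically zero. So (15) forces

$$P_\eta(z,1)\ne0\qquad\text{for all }\eta\text{ and all }z\text{ with }\operatorname{Re}z=d. \tag{17}$$

Fix two directions $\eta,\eta_0$, and let $\Phi=M_\eta/M_{\eta_0}$. By (15)–(17), the meromorphic function $\Phi(s)\Phi(z-s)$ is a nonzero constant in $s$. Taking its logarithmic derivative at $s=d/2$ gives

$$(\Phi'/\Phi)(d/2+i\lambda)=(\Phi'/\Phi)(d/2)\qquad\text{for all real }\lambda.$$

By the identity theorem, $\Phi'/\Phi$ is a real constant. Hence $\Phi(s)=C_\eta\ell_\eta^{\,s}$, with $C_\eta,\ell_\eta>0$. Uniqueness of Mellin transforms yields

$$w(v\eta)=C_\eta\,w(v\eta_0/\ell_\eta),\qquad v>0.$$

Letting $v\to0$ shows that $C_\eta=1$. Therefore $\ell_\eta=M_\eta(1)/M_{\eta_0}(1)$ is continuous in $\eta$, and $\|v\eta\|=v/\ell_\eta$ defines a gauge. We have $w(u)=k(\|u\|)$ with $k(v)=w(v\eta_0)$. Finally, (17) at $\eta_0$ is the nonvanishing condition in (W3). ∎

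*Remark 3.* Part (a) can fail when $w(0)=0$. Let $d=2$, $e_1=(1,0)$, and

$$w(u)\propto\sum_\pm\big(\tfrac14-|u\pm e_1|^2\big)_+^2.$$

Draw each observation, with probability $1/2$, from a nondegenerate model satisfying the assumptions of [14]. Otherwise, let $U$ have length $v$ and polar angle $\pi/6-v$, and let $Z=e^{1/v}$, where $P(v\le h)=h^6$ for $0\le h\le1$.

For small $v$, the ray through such a point meets $\operatorname{supp}w$ in a chord of length $O(v^{1/2})$, centered at distance $\sqrt3/2+O(v)$ from the origin. The maximum of $w$ on the chord is of exact order $v^2$.

At a fixed $t$, the probability that any observation of the second kind receives positive weight is $O(nh_n^{13/2})\to0$. So the finite-dimensional distributions converge as in (MM). However, with probability bounded away from zero, some such observation has $v/h_n\in[1.1,1.5]$. It receives weight of order $h_n^2$ at some $t\in[1,2]$, and its response is exponentially large. Hence $R_n$ is not tight.

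We close by showing that the pilot estimate, too, needs no smoothness or moment assumption. Its construction uses the subsampling idea of Politis and Romano [17].

Put $m=\lfloor n^{1/2}\rfloor$, and form $\lfloor n/m\rfloor$ disjoint blocks of $m$ observations. Let $r^{(j)}$ be the estimate from block $j$, with bandwidth $h_m$. Let $\hat\mu$ be the median of the numbers $c_m[r^{(j)}-r_n(h_n)]$, and let $\hat\sigma$ be their interquartile range divided by that of $N(0,1)$. Put

$$\hat t=\big(d\hat\sigma^2/(4\hat\mu^2)\big)^{1/(d+4)},$$

with $\hat t=1$ if $\hat\mu\hat\sigma=0$.

**Corollary.** *Assume* (W1), (2), (A2a), *and* (N) *with $\mu\ne0$. Let $t_*$ minimize $\mu^2t^4+\sigma^2t^{-d}$. Then*

$$R_n(\hat t)-R_n(t_*)\xrightarrow{p}0,\qquad R_n(\hat t)\xrightarrow{\mathcal D}N(\mu t_*^2,\ \sigma^2t_*^{-d}).$$

*Proof.* The variables $c_m(r^{(j)}-\theta)$ are independent copies of $R_m(1)$. Their empirical distribution function therefore converges in probability, at every point, to that of $N(\mu,\sigma^2)$. Replacing $\theta$ by $r_n(h_n)$ shifts them all by $-(c_m/c_n)R_n(1)=o_p(1)$. So $\hat\mu$ and $\hat\sigma$ are consistent, and $\hat t\to t_*$ in probability. Both conclusions follow from Proposition 1. ∎

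## References

[1] Abramson, I. S. (1982). Arbitrariness of the pilot estimator in adaptive kernel methods. *J. Multivariate Anal.* **12**, 562–567.

[2] Armstrong, T. B., and Kolesár, M. (2018). A simple adjustment for bandwidth snooping. *Rev. Econom. Stud.* **85**, 732–765.

[3] Billingsley, P. (1968). *Convergence of Probability Measures.* Wiley, New York.

[4] Boman, J., and Lindskog, F. (2009). Support theorems for the Radon transform and Cramér–Wold theorems. *J. Theoret. Probab.* **22**, 683–710.

[5] Cattaneo, M. D., and Yu, R. (2024). Strong approximations for empirical processes indexed by Lipschitz functions. arXiv:2406.04191.

[6] Einmahl, U., and Mason, D. M. (1997). Gaussian approximation of local empirical processes indexed by functions. *Probab. Theory Related Fields* **107**, 283–311.

[7] Einmahl, U., and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* **33**, 1380–1403.

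[8] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, New York.

[9] Ferraty, F., Mas, A., and Vieu, P. (2006). Advances on nonparametric regression for functional variables. arXiv:math/0603084.

[10] Gnedenko, B. V., and Kolmogorov, A. N. (1954). *Limit Distributions for Sums of Independent Random Variables.* Addison-Wesley, Cambridge, Mass.

[11] Jacobsen, M., Mikosch, T., Rosiński, J., and Samorodnitsky, G. (2009). Inverse problems for regular variation of linear filters, a cancellation property for σ-finite measures and identification of stable laws. *Ann. Appl. Probab.* **19**, 210–242.

[12] Krieger, A. M., and Pickands, J., III (1981). Weak convergence and efficient density estimation at a point. *Ann. Statist.* **9**, 1066–1078.

[13] Lamperti, J. (1962). Semi-stable stochastic processes. *Trans. Amer. Math. Soc.* **104**, 62–78.

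[14] Mack, Y. P., and Müller, H.-G. (1987). Adaptive nonparametric estimation of a multivariate regression function. *J. Multivariate Anal.* **23**.

[15] Müller, H.-G., and Prewitt, K. A. (1993). Multiparameter bandwidth processes and adaptive surface smoothing. *J. Multivariate Anal.* **47**, 1–21.

[16] Nadaraya, E. A. (1964). On estimating regression. *Theory Probab. Appl.* **9**, 141–142.

[17] Politis, D. N., and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.* **22**, 2031–2050.

[18] Portier, F. (2021). Nearest neighbor process: weak convergence and non-asymptotic bound. arXiv:2110.15083.

[19] Schafgans, M., and Zinde-Walsh, V. (2026). Multivariate kernel regression in vector and product metric spaces. arXiv:2601.03750.

[20] Skorokhod, A. V. (1957). Limit theorems for stochastic processes with independent increments. *Theory Probab. Appl.* **2**, 138–171.

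[21] Watson, G. S. (1964). Smooth regression analysis. *Sankhyā Ser. A* **26**, 359–372.

[22] Wiener, N. (1932). Tauberian theorems. *Ann. of Math.* **33**, 1–100.
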